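\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\op}[1]{\mathsf{#1}}

\title{A Short Proof of the Long-Range Benefits\\ of Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should a model trained to predict one token pass tests that inspect many? Cao and Vempala proved that minimizing next-token loss over Recurrent Neural Networks (RNNs) of a suitable polynomial size gives a model whose next $k$ tokens no small RNN can tell apart from the training data. Most of their proof builds and synchronizes networks that enumerate continuations of the text. We give a short, self-contained proof that needs no such machinery. We write the improved model as a lookahead from the current prefix, compute it by a fixed list of instructions, and let a single node play that list. The size bound also improves, from $O((\dd+k)k^2/\eps^4)$ to $O(\dd k^2/\eps^4)$ for distinguishers of size $\dd$ and advantage $\eps$.
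\end{abstract}

\tableofcontents

\section{Introduction}

An autoregressive language model is trained on one token at a time, but it is judged on whole passages. Cao and Vempala~\cite{CV25} gave a complexity-theoretic link between the two. They showed that an RNN which minimizes next-token loss, at a randomly chosen size, is likely to fool every small RNN that sees a true prefix and $k$ further tokens.

The reason is that a successful distinguisher could be built into a slightly larger model with smaller loss, and the loss cannot keep falling. The hard part of their proof is to construct this larger model as an RNN. That takes five auxiliary lemmas, one of which follows the values of the nodes through eight separate claims.

\begin{center}
\emph{How much of this construction does the theorem need?}
\end{center}

We show that one short straight-line program is enough. We begin with the definitions needed to state the result.

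\subsection{Language models and distinguishers}

Documents are strings $x\in\Sigma^n$, where $\Sigma=\{1,\dots,\sigma\}$ and $\sigma\ge2$ is a constant. We write $x_{<t}$ and $x_{\le t}$ for the prefixes of lengths $t-1$ and $t$. Logarithms are natural.

\begin{defn}[Language Model]
A language model (LM) $q$ assigns a distribution $q(\cdot\mid y)$ on $\Sigma$ to each string $y$ of length less than $n$. We write $q(w\mid y)$ for the probability that repeated sampling continues $y$ with the string $w$, and $\E_q[f\mid y]$ for the mean of $f$ on a document completed from $y$ in this way.
\end{defn}

Fix a training distribution $p$ on $\Sigma^n$. The \emph{next-token loss} of $q$ is
\[
L(q)=-\frac1n\,\E_{x\sim p}\sum_{t=1}^n\log q(x_t\mid x_{<t})\ \ge 0 .
\]

\begin{defn}[Next-$k$-token Distinguisher]
A next-$k$-token distinguisher $d$ consists of functions $d_1,\dots,d_n:\Sigma^n\to\{0,1\}$, where $d_i$ ignores all tokens after position $i+k-1$. Its \emph{advantage} against $q$ is
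\[
a(d,p,q)=\frac1n\sum_{i=1}^n a_i,\qquad\text{where}\quad
a_i=\E_{x\sim p}\big[\,\E_q[d_i\mid x_{<i}]-d_i(x)\,\big].
\]
The model $q$ is \emph{$\eps$-indistinguishable} from $p$ by $d$ if $|a(d,p,q)|\le\eps$.
\end{defn}

\subsection{Main result}

An RNN $M$ (Definition~\ref{def:rnn}) has three parameters: its number of nodes $|M|$, its number $|H_M|$ of hidden nodes, which carry information between tokens, and its RNN-time $T_M$, the number of steps spent on each token. Algorithm~\ref{alg} picks these parameters at random and minimizes the loss. It returns the resulting model unless the next larger one does noticeably better.

\begin{restatable}[Loss Minimization Gives Indistinguishability]{thm}{mainthm}
\label{thm:main}
Let $0<\eps<1$ and $k,\tau,\dd\in\N$. For every document length $n$ and training distribution $p$, Algorithm~\ref{alg} returns an LM $q$ such that:
\begin{enumerate}
\item $q$ is $\eps$-indistinguishable from $p$ by every next-$k$-token distinguisher realized by an RNN of size at most $\dd$ and RNN-time at most $\tau$;
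\item $q$ is realized by an RNN of size $O(\dd k^2/\eps^4)$ and RNN-time $\tau\cdot(k2^k)^{O(k/\eps^2)}$.
\end{enumerate}
With probability at least $0.9$, the algorithm minimizes next-token loss at only two model sizes.
\end{restatable}

This is Theorem~1 of~\cite{CV25}, with $\dd$ in place of $\dd+k$ in the size bound. The proof uses none of their lemmas.

\paragraph{Bit Size.}
As in the original theorem, nodes hold real numbers. Our proof stores one long rational number for convenience, and Section~\ref{sec:bits} shows how to replace it with a few small counters. Cao and Vempala also analyze fixed-point rounding in a separate result \cite[Theorem~2]{CV25}, which we do not reprove.

\subsection{Technical overview}

We keep the plan of~\cite{CV25}: reweight disjoint windows to reduce the loss, realize the new model by an RNN, and count the sizes at which the loss can drop. Two changes remove most of the work.

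\paragraph{Boosting by lookahead.}
Cao and Vempala express the new next-token probability as a ratio of sums over all ways to fill the current window from its beginning. Their network therefore freezes its state at the start of the window, buffers the tokens read since, matches each candidate against the buffer, and catches up when the window ends. However, the probability of the tokens already read cancels from the ratio. What remains is a lookahead from the current prefix.

\begin{restatable}[Lookahead Boosting]{lemma}{boostlemma}
\label{lem:boost}
Let $d$ have advantage $\alpha$ against an LM $q$. Put $\eta=4\alpha$, set $d_i=0$ for $i\le0$, and let $Z_i(y)=\E_q[e^{-\eta d_i}\mid y]$. Given an offset $\rho\in[k]$, let $i(t)$ be the integer $i\equiv\rho\pmod k$ with $i\le t<i+k$. Then
\begin{equation}
\label{eq:boost}
q_\rho(x_t\mid x_{<t})=q(x_t\mid x_{<t})\,\frac{Z_{i(t)}(x_{\le t})}{Z_{i(t)}(x_{<t})}
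\end{equation}
defines an LM, and $L(q_\rho)\le L(q)-2\alpha^2/k$ for some $\rho$.
\end{restatable}

\paragraph{RNN implementation of boosting.}
To evaluate \eqref{eq:boost}, we try each completion of the window on scratch copies of the model and the distinguisher. As in~\cite{CV25}, only their hidden nodes have to be saved. Our second observation is that the order of these operations is the same for every document. We can therefore list them in advance and store the list in the digits of one node (Lemma~\ref{lem:program}). The network then has no strings to enumerate, no loops to count, and no modules to synchronize.

\begin{restatable}[RNN Lookahead]{lemma}{rnnlemma}
\label{lem:rnn}
If RNNs $Q$ and $D$ realize $q$ and $d$, then each $q_\rho$ is realized by an RNN $Q'$ with
\[
|Q'|=|Q|+|H_Q|+|D|+|H_D|+5,\qquad
|H_{Q'}|=|H_Q|+|H_D|+1,\qquad
T_{Q'}=8k\sigma^k\max\{T_Q,T_D\}.
\]
\end{restatable}

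\paragraph{Self-boosting by loss minimization.}
These bounds suggest a chain of model classes in which the number of hidden nodes grows linearly and the size quadratically. The optimal loss starts at no more than $\log\sigma$, so it can drop by $\Omega(\eps^2/k)$ at only $O(k/\eps^2)$ places in the chain. Everywhere else the minimizer is indistinguishable.

\subsection{Related work}

\paragraph{Next-Token Prediction.}
To our knowledge, \cite{CV25} contains the only earlier proof of the theorem. Apart from the step size $\eta$, our $q_\rho$ is their blockwise reweighted distribution. The form \eqref{eq:boost} is the classical Doob $h$-transform, which is familiar in controlled text generation~\cite{YK21,ZBMG24}. Braverman et al.~\cite{BCK20} used exponential reweighting with lookahead to calibrate long-term statistics of language models.

\paragraph{Distinguishability and Loss Minimization.}
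Turning a distinguisher into a predictor goes back to Yao~\cite{Yao82}. Alvarez-Melis, Garg and Kalai~\cite{AGK22} used next-token distinguishers to increase likelihood. The argument that only a few model sizes are unlucky is due to B{\l}asiok et al.~\cite{BGH23}, in the setting of multicalibration. Section~\ref{sec:main} follows that argument and its version in~\cite{CV25}.

\paragraph{Computation with RNNs.}
Reading advice from the well-separated digits of a real number is a technique of Siegelmann and Sontag~\cite{SS94}. In our use of it, the advice is the entire control flow of the boosted model.

\subsection{Preliminaries}

\paragraph{Recurrent Neural Networks.}
A \emph{transition function} is formed from its arguments and real constants by a constant number of linear combinations, products, reciprocals and ReLUs $y_+=\max\{y,0\}$.

\begin{defn}[RNN]
\label{def:rnn}
An RNN $M$ has $|M|$ real-valued nodes: an input node, a set $H_M$ of \emph{hidden nodes} with given initial values, and the remaining \emph{work nodes}. One node is designated as the output. In a \emph{step}, all non-input nodes are updated simultaneously, each by its own transition function of the current values. The function of a hidden node involves only the input and hidden nodes. The RNN reads one symbol per \emph{round}: the input node is set to the symbol, the work nodes are set to zero, and $T_M$ steps are performed. No denominator may vanish during a run.
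\end{defn}

An RNN $Q$ \emph{realizes} $q$ if, on every document $x$, its output after round $t$ is $q(x_t\mid x_{<t})$. An RNN $D$ \emph{realizes} $d$ if, on $x$ padded with $k-1$ blanks $\bot=0$, its output after round $i+k-1$ is $d_i(x)$.

\paragraph{Conventions.}
This is Definition~3 of~\cite{CV25} in the form used by their proof. Rounds appear in their Lemma~11, which they apply to both $Q$ and $D$, and work nodes are reset in their Section~3. They do not specify how $D$ reads a window that overruns the document. If $D$ should stop at $x_n$ instead, simply omit the blanks in Section~\ref{sec:construction}. Like them, we regard a constant number of operations on transition functions as giving a transition function. Lemma~\ref{lem:rnn} adds only $O(1)$ operations per node, so our proof is unchanged if the $j$-th model class is explicitly limited to $O(j)$ operations per node.

\section{Boosting an RNN}

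We first analyze the boosted model. We then show that RNNs can run straight-line programs, and give a program for this model.

\subsection{Proof of Lemma~\ref{lem:boost}: Lookahead Boosting}

\boostlemma*

\begin{proof}
We have $Z_i>0$ and $Z_i(y)=\sum_{b\in\Sigma}q(b\mid y)Z_i(yb)$, so $q_\rho$ is an LM. Assume that $L(q)$ is finite, since otherwise there is nothing more to prove.

The ratios in \eqref{eq:boost} equal $1$ when $i(t)\le0$. For $i\in[n]$ with $i\equiv\rho$, their product over the positions $t\le n$ with $i(t)=i$ telescopes to $e^{-\eta d_i(x)}/Z_i(x_{<i})$, because $d_i(x)$ is determined by the end of its window. Hence
\begin{equation}
\label{eq:gain}
n\big(L(q)-L(q_\rho)\big)=\sum_{i\in[n],\ i\equiv\rho}\E_{x\sim p}\big[-\eta d_i(x)-\log Z_i(x_{<i})\big].
\end{equation}
A $\{0,1\}$-valued random variable $X$ satisfies $\log\E e^{-\eta X}\le-\eta\,\E X+\eta^2/8$ for all real $\eta$~\cite{Hoe63}. Indeed, the two sides agree to first order at $\eta=0$, and the second derivative of the left side is the variance of a Bernoulli variable, which is at most $1/4$. So the $i$-th term of \eqref{eq:gain} is at least $\eta a_i-\eta^2/8$. Each $i\in[n]$ occurs for exactly one offset, and therefore
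\[
\sum_{\rho=1}^k\big(L(q)-L(q_\rho)\big)\ \ge\ \eta\alpha-\frac{\eta^2}{8}\ =\ 2\alpha^2 .
\]
One of the $k$ terms is at least $2\alpha^2/k$.
\end{proof}

\subsection{Straight-line programs}

A \emph{program} has input, hidden and work nodes and runs in rounds, just as an RNN does. The difference is that it has a constant number of update rules, called \emph{instructions}, where an RNN has one. Each instruction assigns a transition function to every non-input node, with hidden nodes again depending only on the input and hidden nodes. In round $t\in[n]$, the program executes a prescribed list of $T$ instructions. The list may depend on $t$, but not on the document. No executed instruction may divide by zero.

\begin{lemma}[One Node Plays a Program]
\label{lem:program}
Every such program is simulated step for step by an RNN with RNN-time $T$ and one additional node, which is hidden.
\end{lemma}

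\begin{proof}
Number the instructions $0,\dots,K-1$, and let $\iota_1,\dots,\iota_{nT}$ be the concatenation of the $n$ lists. Define
\[
z_s=\sum_{r=s}^{nT}2\iota_r\,(2K)^{s-r},\qquad\text{so that}\qquad z_{s+1}=2K(z_s-2\iota_s).
\]
The terms with $r>s$ sum to at most $(2K-2)/(2K-1)$, so $z_s\in[2\iota_s,2\iota_s+1]$. Consequently the gate
\[
g_\iota(z)=\big(1-(2\iota-z)_+-(z-2\iota-1)_+\big)_+
\]
satisfies $g_\iota(z_s)=\ind{\iota=\iota_s}$. Add a hidden node $z$ with initial value $z_1$. If instruction $\iota$ assigns the function $f_{\iota,v}$ to node $v$, let the RNN update by
\[
z\leftarrow 2K\Big(z-\sum_\iota 2\iota\,g_\iota(z)\Big),\qquad\qquad
v\leftarrow\sum_\iota g_\iota(z)\,f_{\iota,v}.
\]
By induction, $z=z_s$ before step $s$, and that step executes instruction $\iota_s$. Hidden nodes still depend only on the input and hidden nodes.

Finally, an instruction that is not selected must not divide by zero. Replace each denominator $y$ in $f_{\iota,v}$ by $y+c(1-g_\iota(z))$, which changes nothing when $\iota$ is selected. The program passes through finitely many states over all documents. So the constants $c$ can be chosen one at a time, innermost denominator first, to avoid zero in all of them.
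\end{proof}

\subsection{Proof of Lemma~\ref{lem:rnn}: RNN Lookahead}
\label{sec:construction}

\rnnlemma*

\begin{proof}
We write a program with input node $\xi$. For each $M\in\{Q,D\}$, it has a \emph{saved state} $S_M$, which is a copy of $H_M$ with the same initial values, and a \emph{scratch copy} $C_M$ of all the nodes of $M$, with output node $o_M$. There are three more nodes $P,A,B$, and $P$ is the output. The hidden nodes of the program are $S_Q\cup S_D$.

The instructions are as follows, for $M\in\{Q,D\}$, $a\in\Sigma\cup\{\bot\}$ and $\lambda\in\{0,\eta\}$. Nodes that are not assigned keep their values.
\begin{center}
\begin{tabular}{ll}
\toprule
$\op{Load}$ & copy $S_Q,S_D$ to the corresponding nodes of $C_Q,C_D$, and set $P\leftarrow1$\\
$\op{Start}_a$ & in $C_Q$ and $C_D$, set the input to $a$ and the work nodes of $Q$ and $D$ to $0$\\
$\op{Step}_M$ & perform one step of $M$ on $C_M$\\
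$\op{Mul}$ & $P\leftarrow P\cdot o_Q$\\
$\op{Add}_{a,\lambda}$ & $A\leftarrow A+\ind{\xi=a}F$ and $B\leftarrow B+F$, where $F=P\cdot\big(1+(e^{-\lambda}-1)o_D\big)$\\
$\op{Advance}_M$ & perform one step of the hidden nodes of $M$ on $S_M$, with input $\xi$\\
$\op{Out}$ & $P\leftarrow A/B$\\
$\op{Idle}$ & do nothing\\
\bottomrule
\end{tabular}
\end{center}
These are valid instructions: $\ind{\xi=a}=(1-(\xi-a)_+-(a-\xi)_+)_+$ on integers, and the updates of $S_M$ read only $S_M$ and $\xi$. With powers denoting repetition, define the lists
\[
\op{Feed}(a)=\op{Start}_a\ \op{Step}_D^{T_D}\ \op{Step}_Q^{T_Q}\ \op{Mul}\quad(a\in\Sigma),
\qquad
\op{Feed}(\bot)=\op{Start}_\bot\ \op{Step}_D^{T_D}.
\]

Fix a round $t$. Let $i=i(t)$, $m=i+k-t\in[k]$ and $\lambda=\eta\cdot\ind{i\ge1}$. Let $W_t$ be the set of strings $w_1\cdots w_m$ that can occupy positions $t,\dots,i+k-1$ of a padded document. The list for round $t$ is
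\begin{align}
&\op{Load}\ \ \op{Feed}(w_1)\cdots\op{Feed}(w_m)\ \ \op{Add}_{w_1,\lambda}
&&\text{for each $w\in W_t$ in turn,}\label{eq:trial}\\
&\op{Advance}_Q^{T_Q}\ \ \op{Advance}_D^{T_D}\ \ \op{Out}
&&\text{once, at the end.}\label{eq:close}
\end{align}
It does not depend on the document.

Suppose that the round begins with $S_M$ equal to the hidden state of $M$ after $x_{<t}$, as is true for $t=1$. Each pass through \eqref{eq:trial} leaves $S_M$ alone and continues the runs of $Q$ and $D$ from $x_{<t}$ along $w$. When it reaches $\op{Add}$, we have $P=q(w\mid x_{<t})$, with blanks ignored, and $o_D=d_i(x_{<t}w)\in\{0,1\}$ if $i\ge1$. For either sign of $i$, then,
\[
F=q(w\mid x_{<t})\,e^{-\eta d_i(x_{<t}w)} .
\]
The work nodes $A$ and $B$ start at zero. Node $B$ sums $F$ over all $w$, and $A$ sums it over those with $w_1=x_t$. So they end at
\[
A=q(x_t\mid x_{<t})\,Z_i(x_{\le t}),\qquad B=Z_i(x_{<t})>0 .
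\]
Now \eqref{eq:close} moves $S_M$ to the hidden state after $x_{\le t}$, which continues the induction, and outputs $A/B=q_\rho(x_t\mid x_{<t})$.

Let $T=\max\{T_Q,T_D\}$. The list has length at most
\[
\sigma^k\big(k(2T+2)+2\big)+2T+1\ \le\ 6k\sigma^kT+3T\ \le\ 8k\sigma^kT .
\]
Pad it to length $8k\sigma^kT$ with $\op{Idle}$ and apply Lemma~\ref{lem:program}. Besides the saved states and scratch copies, the resulting RNN has the five nodes $\xi,P,A,B,z$, of which only $z$ is hidden.
\end{proof}

\section{Proof of the Main Theorem}
\label{sec:main}

\mainthm*

\paragraph{Choice of Hyperparameters.}
For $j\ge1$, let $\Rcal_j$ be the class of all LMs realized by RNNs $Q$ with
\[
|Q|\le2(\dd+1)j^2,\qquad |H_Q|\le(\dd+1)j,\qquad T_Q\le\tau\,(8k\sigma^k)^{j-1}.
\]
Let $L_j=\inf_{q\in\Rcal_j}L(q)$, $\delta=\eps^2/(2k)$ and $J=\lceil10\log\sigma/\delta\rceil$. Since the infimum need not be attained, we allow loss minimization over $\Rcal_j$ to return any $q^{(j)}\in\Rcal_j$ with $L(q^{(j)})\le L_j+\delta$. This includes every exact minimizer.

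\begin{algorithm}[ht]
\caption{Loss Minimization at a Random Size}
\label{alg}
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,J\}$, and minimize next-token loss over $\Rcal_j$ to get $q^{(j)}$.
\item Minimize next-token loss over $\Rcal_{j+1}$ to get $q^{(j+1)}$.
\item If $L(q^{(j)})-L(q^{(j+1)})\le2\delta$, return $q^{(j)}$. Otherwise increase $j$ by one and go to step 2.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the algorithm returns $q=q^{(j)}$. Let a distinguisher of size at most $\dd$ and RNN-time at most $\tau$ have advantage $\alpha$ against $q$. The construction of Lemma~\ref{lem:rnn} meets the time bound of $\Rcal_{j+1}$, adds at most $\dd+1$ hidden nodes, and adds at most
\[
(\dd+1)j+2\dd+5\ \le\ 2(\dd+1)\big((j+1)^2-j^2\big)
\]
nodes in all. So every $q_\rho$ lies in $\Rcal_{j+1}$. By Lemma~\ref{lem:boost} and the stopping rule,
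\begin{equation}
\label{eq:key}
\frac{2\alpha^2}{k}\ \le\ L(q^{(j)})-L_{j+1}\ \le\ L(q^{(j)})-L(q^{(j+1)})+\delta\ \le\ 3\delta\ <\ \frac{2\eps^2}{k}.
\end{equation}
Thus $|\alpha|\le\eps$, which proves the first property.

Call $j$ \emph{unlucky} if $L_j-L_{j+1}>\delta$. The algorithm stops at any other $j$ it reaches, because there $L(q^{(j)})-L(q^{(j+1)})\le L_j+\delta-L_{j+1}\le2\delta$. The classes are nested and $\Rcal_1$ contains the uniform LM, so $\log\sigma\ge L_1\ge L_2\ge\dots\ge0$. Hence at most $\log\sigma/\delta\le J/10$ indices are unlucky. With probability at least $0.9$ the first index is not one of them, and only two sizes are tried. In every case the algorithm stops at some $j\le J+J/10=O(k/\eps^2)$, and the definition of $\Rcal_j$ gives the second property.
\end{proof}

The algorithm of~\cite{CV25} uses the same time bounds, with $17(\dd+k)j^2$ nodes and $12(\dd+k)j$ hidden nodes. These budgets also leave room for Lemma~\ref{lem:rnn}, so the first inequality of \eqref{eq:key} certifies the output of their algorithm as well.

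\subsection{Bounding the bit size of the controller}
\label{sec:bits}

The proof of Theorem~\ref{thm:main} is complete. We add that it does not depend on the long initial value of $z$. That node serves only to supply the gates $g_\iota$, and for our program six hidden integer counters can supply them instead. We keep the notation of Section~\ref{sec:construction}.

Four counters $(t,c,r,s)$ form an odometer, with $0\le c\le\sigma^k$, $0\le r\le k+1$ and $1\le s\le2T+2$. The counter $s$ increases at each step, and a counter that passes its maximum restarts and increments its left neighbor. A round is one cycle of $(c,r,s)$ and takes $O(k\sigma^kT)$ steps. The fifth counter is $m=i(t)+k-t$, which runs cyclically through $k,\dots,1$ as $t$ increases. For $c<\sigma^k$, the $k$ base-$\sigma$ digits of $c$ name a string in $\Sigma^k$, and the sixth counter $u$ reads it. We set $u\leftarrow c$ at each $\op{Load}$, and $u\leftarrow\sigma(u\bmod\sigma^{k-1})$ whenever $r\ge1$ and $s=2T+2$.

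Let $a$ and $b$ be the tokens named by the leading digits of $u$ and $c$, except that $a=\bot$ if $t+r-1>n$. Let $\lambda=\eta\cdot\ind{t+m>k}$. Select
\[
\begin{cases}
\op{Load}&\text{if }c<\sigma^k\text{ and }(r,s)=(0,1),\\
\text{the $s$-th instruction of }\op{Feed}(a)&\text{if }c<\sigma^k\text{ and }1\le r\le m,\\
\op{Add}_{b,\lambda}&\text{if }c<\sigma^k\text{ and }(r,s)=(k+1,1),\\
\text{the $s$-th instruction of \eqref{eq:close}}&\text{if }c=\sigma^k\text{ and }r=0,
\end{cases}
\]
and $\op{Idle}$ whenever this names no instruction. Then \eqref{eq:trial} is run equally often for each $w\in W_t$, so $A/B$ is unchanged. Every gate, leading digit and counter update is determined by $O(1)$ comparisons of integers, and $\ind{y\ge1}=y_+-(y-1)_+$ for integer $y$. They are therefore transition functions. So Lemma~\ref{lem:rnn} and Theorem~\ref{thm:main} hold, with larger constants, using control nodes of $O(\log n+\log T_{Q'})$ bits. The term $\log n$ comes only from the position counter $t$.

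\end{document}
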